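# Necessary and sufficient conditions for link-free consistency of partial least squares in single-index models

Claude

*Autonomous unpublished manuscript*

**Summary.** For a fixed number of normal predictors, partial least squares (PLS) is known to estimate the coefficients of a single-index model up to proportionality. We determine when this remains true for non-normal predictors of any dimension, with the number of factors chosen in any way. Observations are independent and identically distributed, and standardized linear combinations of the predictors are uniformly square integrable. Consistency is required of both the coefficients and the fitted index. The responses are uniformly square integrable and correlated with the index; they may have any continuous link and a vanishing departure from the model. PLS is consistent throughout this class if and only if three conditions hold: an effective dimension is $o(n)$, the coefficient vector avoids directions of negligible variance, and a weighted measure of non-linearity among the predictors vanishes. The last condition is strictly weaker than the usual linearity condition. Under the three conditions, a penalized choice of the number of factors is consistent. Its tuning constant depends on the model, and we show that some such dependence is unavoidable.

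*Keywords:* Collinearity; Effective dimension; Linearity condition; Partial least squares; Single-index models; Sliced inverse regression

## 1. Introduction

Partial least squares (PLS) fits a linear regression, but it can recover the coefficient vector of a model whose link is non-linear and unknown. Building on Brillinger (1983), Naik and Tsai (2000), proposition 1, proved that PLS is consistent up to proportionality in single-index models. They took the predictors to be normal and their number $p$ to be fixed. They also took the number of factors to equal the number $M$ of relevant components of Helland and Almøy (1994).

Later work has followed two lines. The first replaces normality by linearity conditions of the kind used by Li and Duan (1989) and in sliced inverse regression (SIR) (Duan and Li, 1991); see Li *et al.* (2007) and Cook and Forzani (2021). Hall and Li (1993) and Steinberger and Leeb (2018) gave assumptions under which linearity holds approximately for most directions.

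The second line allows many predictors, but its target is a linear regression or a best predictor. Chun and Keleş (2010) showed, for a linear model with a fixed number of relevant components, that consistency depends on whether $p/n\to0$. Cook and Forzani (2019) found that PLS can predict well with $p>n$ when the predictors are abundantly informative. Blanchard and Krämer (2010), Finocchio and Krivobokova (2023), Babii *et al.* (2024) and Hucker *et al.* (2025) studied PLS as a regularization method in ill-posed or high dimensional problems.

Our main result, proposition 2, characterizes link-free consistency of the coefficients and the fitted index, for the class of responses defined in Section 2.1. Its only assumption on the predictors is uniform square integrability. The sufficiency part needs no normality, no linearity condition and no bound on $p$ or $M$, and it covers designs in which ordinary least squares (OLS) and SIR fail. The necessity part applies to every choice of the number of factors, including a choice made with knowledge of the true coefficients. We know of no earlier converse of this kind.

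Section 2 gives the model, the results and their proofs. Section 3 works out three types of design, and Section 4 concludes.

## 2. Model, estimator and consistency

### 2.1. Single-index model

Let $(x_i,y_i)$, $i=1,\ldots,n$, be independent copies of $(x,y)$, where $x\in\mathbb R^p$ has mean $\mu$ and a possibly singular covariance matrix $\Sigma$. The distribution, including $p$, may change with $n$, and all limits are taken as $n\to\infty$. The single-index model is

$$E(y\mid x)=g(u),\qquad u=\beta'(x-\mu),\qquad \beta'\Sigma\beta=1. \tag{1}$$

It includes additive errors, heteroscedastic errors and binary responses. The estimators are unaffected by translation, so we take $\mu=0$ in proofs.

We write $\|\cdot\|$ for the Euclidean or operator norm. For a non-negative definite matrix $A$, let $\|v\|_A=(v'Av)^{1/2}$ and $A_\tau=A+\tau I$. Define

$$\lambda=\frac{\beta'\Sigma\beta}{\beta'\beta}=\frac1{\|\beta\|^2},\qquad N(\tau)=\operatorname{tr}(\Sigma\Sigma_\tau^{-1}).$$

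Thus $\lambda$ is the variance of the predictors in the direction of $\beta$, and $N(\tau)\le\min\{p,\operatorname{tr}(\Sigma)/\tau\}$ is the effective dimension (Zhang, 2005).

For any response $y$ with finite variance, put

$$k=\operatorname{cov}(u,y),\quad w=y-E(y)-ku,\quad \delta=\operatorname{cov}(x,w)=\operatorname{cov}(x,y)-k\Sigma\beta,\quad \ell(y)=\|\delta\|_{\Sigma_\lambda^{-1}}.$$

Note that $\beta'\delta=0$. In model (1), $\delta=E\{m(u)g(u)\}$, where $m(u)=E(x\mid u)-\mu-\Sigma\beta u$. The *linearity condition* is $m(u)=0$, and it holds for normal predictors. When $\Sigma$ is non-singular, the error in the index given by population OLS is $\|\delta\|_{\Sigma^{-1}}$. The quantity $\ell(y)$ can be much smaller, because it discounts directions whose variance is small compared with $\lambda$.

The functional $\ell$ is a seminorm, with $\ell(y)=\ell\{E(y\mid x)\}$ and, by the Cauchy–Schwarz inequality, $\ell(y)\le\operatorname{sd}(y)$. Moreover,

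$$\ell(y)\le3\,\|\operatorname{cov}(x,y)-c\Sigma\beta\|_{\Sigma_\lambda^{-1}}\qquad\text{for every real }c. \tag{2}$$

Indeed, if $\zeta$ is the vector on the right, then $\delta=\zeta-(\beta'\zeta)\Sigma\beta$, while $\|\beta\|_{\Sigma_\lambda}^2=2$ and $\|\Sigma\beta\|_{\Sigma_\lambda^{-1}}\le1$.

We call a sequence of responses *admissible* if $y^2$ is uniformly integrable and, for each $\eta>0$, there is a bounded continuous function $h$, not depending on $n$, such that

$$\limsup E\{E(y\mid x)-h(u)\}^2\le\eta .$$

Given uniform integrability, this covers model (1) with any fixed continuous link. It also covers any fixed Borel link if $u$ has a fixed distribution or uniformly bounded densities. Departures from model (1) that vanish in mean square are allowed.

### 2.2. Partial least squares

Let $S$ be the sample covariance matrix of $x$, and let $s$ be the sample covariance of $x$ and $y$, both with divisor $n$. The PLS estimator with $q$ factors is (Helland, 1990)

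$$\hat\beta_q=\hat R(\hat R'S\hat R)^{-1}\hat R's,\qquad \hat R=(s,Ss,\ldots,S^{q-1}s), \tag{3}$$

with $\hat\beta_0=0$. It minimizes $L(b)=b'Sb-2s'b$ over the column space $\mathcal K_q$ of $\hat R$. The index $q$ runs up to the dimension at which these spaces stop growing, and the last estimator minimizes $L$ over $\mathbb R^p$. Since $s$ lies in the range of $S$, the matrix $S$ is positive definite on each $\mathcal K_q$.

PLS coincides with the conjugate gradient method (Phatak and de Hoog, 2002), and we use two facts that go back to Hestenes and Stiefel (1952). First, $r_j=s-S\hat\beta_j$ lies in $\mathcal K_{j+1}$ and is orthogonal to $\mathcal K_j$, and $r_0,\ldots,r_{q-1}$ form an orthogonal basis of $\mathcal K_q$. Secondly, for $j<l$,

$$r_j'\hat\beta_l=(r_j-r_l)'(\hat\beta_l-\hat\beta_j)=\|\hat\beta_l-\hat\beta_j\|_S^2=L(\hat\beta_j)-L(\hat\beta_l). \tag{4}$$

For $\tau>0$, we select the number of factors by

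$$\hat q(\tau)\in\arg\min_q\{L(\hat\beta_q)+\tau\|\hat\beta_q\|^2\}. \tag{5}$$

The penalty chooses between ordinary PLS fits and does not modify them. The next two lemmas are deterministic. The first is proved by comparing rule (5) with a discrepancy rule in the spirit of Nemirovskii (1986).

*Lemma 1.* For $b\in\mathbb R^p$, let $\nu=\|s-Sb\|_{S_\tau^{-1}}$, $a=\tau^{1/2}\|b\|$ and $\alpha=\tau\|b\|_{S_\tau^{-1}}$, so that $\alpha\le a$. There is an absolute constant $C$ such that

$$\|\hat\beta_{\hat q(\tau)}-b\|_{S_\tau}\le C(\nu+\alpha+\nu^{1/4}a^{3/4}).$$

*Proof.* We use $\nu$ only as an upper bound, so we may assume that $\nu>0$. Put $e=s-Sb$, $d_j=\hat\beta_j-b$ and $\Delta_j=L(\hat\beta_j)-L(b)$. From $r_j=e-Sd_j$ and $r_j'\hat\beta_j=0$, we obtain

$$\Delta_j=\|d_j\|_S^2-2e'd_j=r_j'b-e'd_j=2r_j'b-\|d_j\|_S^2. \tag{6}$$

Fix $0<\gamma\le1/8$ and set $\eta=\nu a/\gamma+\nu^2/\gamma^2$. Let $q$ be the first index with $\Delta_q\le\eta$. It exists because the last estimator minimizes $L$.

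For $j<l<q$, equations (4) and (6) give $0\le r_j'\hat\beta_l\le\Delta_j\le2r_j'b$, so that $|r_j'd_l|\le r_j'b$. The components of $d_l$ and $-b$ orthogonal to $\mathcal K_l$ agree. Hence $\|d_l\|\le\|b\|$ for all $l<q$.

We claim that

$$r_j'b\ge(1-2\gamma)\Delta_j\qquad(j<q). \tag{7}$$

This is immediate from equation (6) if $e'd_j\ge0$. Otherwise $\|d_j\|_S^2\le\Delta_j$, and then $|e'd_j|\le\nu(\Delta_j^{1/2}+a)\le2\gamma\Delta_j$, because $\Delta_j>\eta$.

Now put $B=\tau^{1/2}\|\hat\beta_q\|$. By equation (6),

$$-\Delta_q\le2\nu(\|d_q\|_S+a+B)-\|d_q\|_S^2\le\nu^2+2\nu(a+B).$$

Together with expressions (4) and (7), this gives, for $j<q$,

$$0\le r_j'\hat\beta_q\le\Delta_j\Big\{1+\frac{\nu^2+2\nu(a+B)}{\eta}\Big\}\le\frac{(1+\gamma)^2+2\nu B/\eta}{1-2\gamma}\;r_j'b .$$

Bessel's inequality and $\nu a\le\gamma\eta$ yield $(1-2\gamma)B\le(1+\gamma)^2a+2\gamma B$. Therefore

$$B^2\le a^2\,\frac{(1+\gamma)^4}{(1-4\gamma)^2}\le a^2(1+44\gamma),$$

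where the last step uses convexity in $\gamma$ on $[0,1/8]$.

Write $d=\hat\beta_{\hat q(\tau)}-b$. Comparison of $\hat q(\tau)$ with $q$ in rule (5) gives

$$\|d\|_{S_\tau}^2-2(e-\tau b)'d\le\eta+44\gamma a^2 .$$

Hence $\|d\|_{S_\tau}\le2(\nu+\alpha)+(\eta+44\gamma a^2)^{1/2}$. The lemma follows on taking $\gamma=(\nu/a)^{1/2}$ if $a\ge64\nu$, and $\gamma=1/8$ otherwise. ∎

The second lemma holds for every $q$ and is the basis of the converse. It combines the polynomial form of PLS (Lingjærde and Christophersen, 2000) with a divided difference argument familiar from Gauss quadrature (Golub and Meurant, 2010).

*Lemma 2.* For $q\ge1$ and $\tau>0$, there is a number $\kappa\in(0,1)$ such that

$$r_q'S_\tau^{-1}S\hat\beta_q=-(1-\kappa)\,r_q'S_\tau^{-1}r_q,\qquad \kappa\le\frac{\|\hat\beta_q\|_S^2}{\tau\|\hat\beta_q\|^2}.$$

*Proof.* Let $Q$ be the orthogonal projection on $\mathcal K_q$, and let $T$ be the restriction of $QS$ to $\mathcal K_q$. Denote the eigenvalues of $T$ by $0<\omega_1\le\cdots\le\omega_q$, and put $P(t)=\prod_j(1-t/\omega_j)$.

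Since $QS^js=T^js$ for $j\le q$, we have $QP(S)s=P(T)s=0$. Also, $P(S)s=s-Sb$ for some $b\in\mathcal K_q$. This $b$ solves the normal equations on $\mathcal K_q$, so $r_q=P(S)s$.

The polynomial $\{P(t)-P(-\tau)\}/(t+\tau)$ has degree $q-1$. Hence $S_\tau^{-1}\{r_q-P(-\tau)s\}$ lies in $\mathcal K_q$ and is orthogonal to $r_q$. With $\kappa=1/P(-\tau)$, this says that $r_q'S_\tau^{-1}s=\kappa\,r_q'S_\tau^{-1}r_q$. Substituting $s=r_q+S\hat\beta_q$ gives the identity. Finally, $\kappa\le\omega_1/\tau$ and $\omega_1\le\|\hat\beta_q\|_S^2/\|\hat\beta_q\|^2$. ∎

### 2.3. Sample covariances

We make one assumption on the predictors.

*Assumption 1.* The variables $\{v'(x-\mu)\}^2$, indexed by $n$ and by all $v$ with $v'\Sigma v=1$, are uniformly integrable.

This holds for any fixed distribution with finite second moments. It also holds for any sequence of distributions whose linear combinations have bounded kurtosis.

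For a variable $f$ observed jointly with $x$, let $s_f$ be the sample covariance of $x$ and $f$. Part (a) of the next lemma uses a standard truncation argument; compare Koltchinskii and Mendelson (2015).

*Lemma 3.* Let assumption 1 hold, and let $\tau=\tau_n>0$ be non-random.

(a) If $N(\tau)/n\to0$, then $\Sigma_\tau\le2S_\tau$ with probability tending to 1.

(b) If $N(\tau)/n\to0$ and $f^2$ is uniformly integrable, then $\|s_f-\operatorname{cov}(x,f)\|_{S_\tau^{-1}}=o_p(1)$. The bound is $O_p[\{N(\tau)/n\}^{1/2}]$ if $f$ and the standardized linear combinations of $x$ have bounded fourth moments.

(c) If $E\{\operatorname{tr}(SS_\tau^{-1})\}/n\to0$, then $N(\tau)/n\to0$.

*Proof.* Write $N=N(\tau)$. Choose $K$ so that $\phi(t)=\min(t^2,K)$ satisfies $E\{(v'x)^2-\phi(v'x)\}\le1/4$ whenever $v'\Sigma v\le1$.

(a) The function $\phi$ vanishes at 0 and has Lipschitz constant $2K^{1/2}$. Symmetrization and the contraction inequality (Ledoux and Talagrand (1991), theorem 4.12) give

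$$E\sup_{v'\Sigma_\tau v=1}\Big|\frac1n\sum_i\phi(v'x_i)-E\phi(v'x)\Big|\le8K^{1/2}E\Big\|\frac1n\sum_i\varepsilon_ix_i\Big\|_{\Sigma_\tau^{-1}}\le8(KN/n)^{1/2},$$

where the $\varepsilon_i$ are independent random signs. The supremum of $(v'\bar x)^2$ over the same set has mean $N/n$. Hence $v'S_\tau v\ge3/4-o_p(1)$ uniformly on that set.

(b) We have

$$s_f-\operatorname{cov}(x,f)=n^{-1}\sum_i\{x_if_i-E(xf)\}-\bar x\bar f .$$

If $|f|\le J$, the squared $\Sigma_\tau^{-1}$-norm of each of the two terms has mean at most $J^2N/n$. In general, write $f=f_{(1)}+f_{(2)}$ with $f_{(1)}=f\,1(|f|\le J)$. By the Cauchy–Schwarz inequality,

$$\|s_{f_{(2)}}\|_{S_\tau^{-1}}^2\le n^{-1}\sum_if_{(2)i}^2,\qquad \|\operatorname{cov}(x,f_{(2)})\|_{\Sigma_\tau^{-1}}^2\le E(f_{(2)}^2).$$

Apply part (a), and let first $n$ and then $J$ tend to $\infty$.

With bounded fourth moments, Minkowski's inequality in an eigenbasis of $\Sigma$ gives $E\|x\|^4_{\Sigma_\tau^{-1}}=O(N^2)$. Hence $E\|xf\|^2_{\Sigma_\tau^{-1}}=O(N)$, and no truncation is needed.

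(c) Let $S^\circ=S+\bar x\bar x'$. This change of rank 1 increases $\operatorname{tr}(SS_\tau^{-1})$ by at most 1. Put

$$F=n^{-1}\sum_{i\ge2}x_ix_i'+\tau I,\qquad \xi=x_1'F^{-1}x_1/n .$$

The Sherman–Morrison formula and exchangeability give

$$n^{-1}E\operatorname{tr}\{S^\circ(S^\circ+\tau I)^{-1}\}=E\{\xi/(1+\xi)\},$$

so $\xi=o_p(1)$.

Let $\bar\xi=E(\xi\mid F)=\operatorname{tr}(\Sigma F^{-1})/n$. Given $F$, the ratio $\xi/\bar\xi$ is a convex combination of squares of standardized linear combinations of $x_1$. Truncating each square at $K$ bounds the ratio below by a variable in $[0,K]$ with mean at least $3/4$. Thus $\Pr(\xi\ge\bar\xi/2\mid F)\ge1/(4K)$, and so $\bar\xi=o_p(1)$.

By the Cauchy–Schwarz inequality for traces,

$$N^2\le\operatorname{tr}(\Sigma F^{-1})\operatorname{tr}(\Sigma\Sigma_\tau^{-1}F\Sigma_\tau^{-1}).$$

The last trace has mean at most $N$, because $E(F)\le\Sigma_\tau$. Therefore $N/n\le2\bar\xi$ with probability at least $1/2$. Since $N/n$ is non-random, it tends to 0. ∎

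### 2.4. Consistency

We say that PLS is *consistent for the response $y$* if there are a random number of factors $q$ and a random scalar $\hat c$ such that

$$\|\hat c\hat\beta_q-\beta\|_{S_\lambda}^2=\frac1n\sum_{i=1}^n\{(x_i-\bar x)'(\hat c\hat\beta_q-\beta)\}^2+\frac{\|\hat c\hat\beta_q-\beta\|^2}{\|\beta\|^2}=o_p(1). \tag{8}$$

The first term concerns the fitted index, against which $y$ is plotted to reveal the link. The second concerns the coefficients. For a fixed distribution and a fixed $\beta$, property (8) is ordinary consistency up to proportionality. We allow $q$ and $\hat c$ to depend on unknown parameters, so that the necessity statements cover every selection rule.

Let $\Pi(t)$ be the projection on the eigenvectors of $\Sigma$ with eigenvalues at most $t$. The three conditions are as follows.

*Condition 1.* $N(\lambda)/n\to0$.

*Condition 2.* $\|\Pi(\rho_n\lambda)\beta\|/\|\beta\|\to0$ for every positive sequence $\rho_n\to0$.

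*Condition 3.* $\ell\{\cos(tu)\}\to0$ and $\ell\{\sin(tu)\}\to0$ for every real $t$.

Condition 1 reduces to $p/n\to0$ when $\Sigma$ has a bounded condition number, but in general it places no bound on $p$. Condition 2 holds whenever the eigenvalues on which $\beta$ has non-zero weight have bounded ratios, however many there are. Condition 3 says that $E\{m(u)\exp(\mathrm itu)\}$ vanishes in the $\Sigma_\lambda^{-1}$-norm, so it follows from the linearity condition.

We first treat a single response.

*Proposition 1.* Let assumption 1 hold, and let $y^2$ be uniformly integrable.

(a) Suppose that condition 1 holds and that $\ell(y)\to0$. There is a positive sequence $\rho_n^*\to0$ with the following property. For any $\rho_n\to0$ with $\rho_n\ge\rho_n^*$, the error $d=\hat\beta_{\hat q(\rho_n\lambda)}-k\beta$ satisfies

$$\|d\|_S+\|d\|_\Sigma=o_p(1).$$

Under condition 2, also $\|d\|/\|\beta\|=o_p(1)$.

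(b) Suppose that $\operatorname{var}(y\mid x)\ge\sigma^2$ for a constant $\sigma^2>0$. Let $c_1\ne c_2$ be constants with $\liminf|k+c_j|>0$ for $j=1,2$. If PLS is consistent for both $y+c_1u$ and $y+c_2u$, then condition 1 holds and $\ell(y)\to0$.

*Proof.* The sequence $k$ is bounded, and $w^2$ is uniformly integrable. Put $e=s-kS\beta=s_w$.

(a) Lemma 3 gives $\|e\|_{S_\lambda^{-1}}\le2^{1/2}\ell(y)+o_p(1)=o_p(1)$. Choose $\rho_n^*\to0$ so slowly that

$$\|e\|_{S_\lambda^{-1}}=o_p(\rho_n^*),\qquad N(\lambda)/n=o(\rho_n^*). \tag{9}$$

Write $\rho=\rho_n\le1$ and $\tau=\rho\lambda$. Then $S_\tau\ge\rho S_\lambda$ and $\Sigma_\tau\ge\rho\Sigma_\lambda$. It follows that $N(\tau)/n\to0$, so we may work on the event $\Sigma_\tau\le2S_\tau$.

Apply lemma 1 with $b=k\beta$. Here $a^2=k^2\rho$ and $\nu^2\le\|e\|^2_{S_\lambda^{-1}}/\rho=o_p(\rho)$. Hence

$$\tfrac12\|d\|_{\Sigma_\tau}^2\le\|d\|_{S_\tau}^2\le3C^2\alpha^2+o_p(\rho).$$

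Since $\alpha^2\le k^2\rho$, the first assertion follows. Under condition 2,

$$\alpha^2\le2k^2\tau^2\beta'\Sigma_\tau^{-1}\beta\le2k^2\rho\Big\{\frac{\|\Pi(\rho^{1/2}\lambda)\beta\|^2}{\|\beta\|^2}+\rho^{1/2}\Big\}=o(\rho).$$

Thus $\|d\|^2/\|\beta\|^2\le\|d\|_{S_\tau}^2/\rho=o_p(1)$.

(b) We first identify the constant in property (8), for any uniformly square integrable response. The weak law of large numbers gives $\beta'S\beta=1+o_p(1)$ and $s'\beta=k+o_p(1)$. If $\tilde b=\hat c\hat\beta_q$ satisfies property (8), the Cauchy–Schwarz inequality gives $\tilde b'S\tilde b=1+o_p(1)$ and $s'\tilde b=k+o_p(1)$. Since $r_q'\tilde b=0$, we have $\hat\beta_q=(s'\tilde b/\tilde b'S\tilde b)\,\tilde b$ with probability tending to 1. Therefore property (8) implies that

$$\|\hat\beta_q-k\beta\|_{S_\lambda}=o_p(1). \tag{10}$$

Now form both responses $y+c_ju$ from the same sample, and put $k_j=k+c_j$. Their sample covariances with $x$ are $k_jS\beta+e$, with the same $e$. By equation (10), their consistent estimators are $k_j\beta+v_j$, where $\|v_j\|_{S_\lambda}=o_p(1)$. In particular, both use at least one factor with probability tending to 1. The corresponding vectors $r_q$ are $e-Sv_j$.

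Take $\tau=J\lambda$ for a constant $J\ge1$, and set

$$A=e'S_\tau^{-1}S\beta,\qquad D=e'S_\tau^{-1}e .$$

In the $S_\tau^{-1}$-norm, $e$ and $S\beta$ are $O_p(1)$, and $Sv_j$ has norm at most $\|v_j\|_S=o_p(1)$. Lemma 2 therefore gives

$$k_jA=-(1-\kappa_j)D+o_p(1),\qquad0<\kappa_j\le J^{-1}+o_p(1)\qquad(j=1,2).$$

Eliminating $A$, we find that

$$(c_2-c_1-k_2\kappa_1+k_1\kappa_2)D=o_p(1).$$

For a sufficiently large fixed $J$, the factor multiplying $D$ exceeds $|c_2-c_1|/2$ in absolute value with probability tending to 1. Hence

$$e'S_\lambda^{-1}e\le JD=o_p(1). \tag{11}$$

Let $X$ be the centred design matrix, $W=(w_1,\ldots,w_n)'$ and $G=XS_\lambda^{-1}X'/n$. Then $0\le G\le I$ and

$$e'S_\lambda^{-1}e=W'GW/n\le W'W/n .$$

The last quantity is uniformly integrable, so the convergence in expression (11) also holds in mean. Given the predictors, the $w_i$ are independent with variances at least $\sigma^2$. Consequently,

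$$E(e'S_\lambda^{-1}e)\ge\sigma^2E\{\operatorname{tr}(G)\}/n=\sigma^2E\{\operatorname{tr}(SS_\lambda^{-1})\}/n,$$

and lemma 3(c) yields condition 1.

Lemma 3(b) and expression (11) now give $\|\delta\|_{S_\lambda^{-1}}=o_p(1)$. For the non-random vector $z=\Sigma_\lambda^{-1}\delta$,

$$\ell(y)^2=\delta'z\le\|\delta\|_{S_\lambda^{-1}}\|z\|_{S_\lambda},\qquad E\|z\|_{S_\lambda}^2\le\ell(y)^2 .$$

Thus $\ell(y)\le2\|\delta\|_{S_\lambda^{-1}}$ with probability at least $3/4$, and so $\ell(y)\to0$. ∎

Part (b) shows that failure is not confined to specially chosen links. Suppose that condition 1 fails or that $\ell(y)$ does not tend to 0. Then, among the links $g(u)+cu$ with $\liminf|k+c|>0$, PLS is consistent for at most one.

One exception can occur. Take a fixed non-singular bivariate design in which $\delta\ne0$ and $\beta$ is not an eigenvector of $\Sigma$. For one value of $c$, the vector $(k+c)\Sigma\beta+\delta$ is a non-zero multiple of $\beta$, and for that link the one-factor estimator is consistent.

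We can now state the main result.

*Proposition 2.* Under assumption 1, the following statements are equivalent.

(i) PLS is consistent, in the sense (8), for every admissible response with $\liminf|k|>0$.

(ii) Conditions 1, 2 and 3 hold.

When they hold, every admissible response satisfies

$$\|\hat\beta_{\hat q}-k\beta\|_S+\|\hat\beta_{\hat q}-k\beta\|_\Sigma+\frac{\|\hat\beta_{\hat q}-k\beta\|}{\|\beta\|}=o_p(1),$$

where $\hat q=\hat q(\rho_n\lambda)$ and $\rho_n\to0$ sufficiently slowly, as in proposition 1(a). Conditions 1 and 3 remain necessary if statement (i) is restricted to model (1) with smooth increasing links and independent standard normal errors.

*Proof.* Assume statement (ii), and let $h$ be bounded and continuous. By Fejér's theorem, $h$ can be approximated uniformly on any interval $[-T,T]$ by trigonometric polynomials bounded by $\sup|h|$. Since $\Pr(|u|>T)\le T^{-2}$, the mean-square error can be made arbitrarily small, uniformly in $n$.

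The seminorm $\ell$ is bounded by the standard deviation, so condition 3 implies that $\ell\{h(u)\}\to0$. The same bound gives $\ell(y)=\ell\{E(y\mid x)\}\to0$ for every admissible $y$. Proposition 1(a) then proves the displayed limit, and statement (i) follows with $\hat c=1/k$.

Conversely, assume statement (i). Let $y=\cos(tu)+\epsilon$ or $y=\sin(tu)+\epsilon$, where $\epsilon$ is standard normal and independent of $x$. Then $|k|\le1$. For $c_1=|t|+2$ and $c_2=|t|+3$, the responses $y+c_ju$ are admissible and have smooth increasing links. Proposition 1(b) gives conditions 1 and 3.

For condition 2, let $\rho_n\to0$, $b=\beta-\Pi(\rho_n\lambda)\beta$ and $y=b'x$. Then $E(y-u)^2\le\rho_n$, so $y$ is admissible and $k\to1$. Here $s=Sb$. Equations (4) and (6) therefore give

$$0\le r_j'\hat\beta_q=\Delta_j-\Delta_q\le\Delta_j=r_j'b\qquad(j<q).$$

Hence $\|\hat\beta_q\|^2\le\hat\beta_q'b$ for every $q$. Dividing by $\|\beta\|^2$ and using equation (10), we obtain

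$$1\le1-\|\Pi(\rho_n\lambda)\beta\|^2/\|\beta\|^2+o_p(1),$$

which gives condition 2. ∎

The necessity of condition 2 uses a response that follows model (1) only up to a vanishing error. We do not claim that it is necessary within the exact model.

For a fixed $\beta$ and a fixed distribution with non-singular $\Sigma$, conditions 1 and 2 are automatic. By uniqueness of Fourier transforms, condition 3 then says that $m(u)=0$. Thus, in the classical setting, PLS is consistent for all links *if and only if* the linearity condition holds.

The converse can also be stated for new observations. Suppose that $y^2$ is uniformly integrable, $\liminf|k|>0$ and $N(\lambda)=O(n)$, and that $v=\hat\beta_q-k\beta$ satisfies $\|v\|_{\Sigma_\lambda}=o_p(1)$. Then property (8) holds. To see this, use $r_q'\hat\beta_q=0$ to write

$$v'Sv=ks_w'\beta+s_w'v-ks_u'v .$$

The first term on the right is $o_p(1)$ by the weak law. For $f=w$ or $f=u$, truncate as in lemma 3(b). Then $\|s_{f_{(1)}}\|_{\Sigma_\lambda^{-1}}=O_p(1)$, and $|s_{f_{(2)}}'v|\le(n^{-1}\sum_if_{(2)i}^2)^{1/2}\|v\|_S$. Also $\|v\|_S=O_p(1)$, because $\|\hat\beta_q\|_S^2$ is at most the sample variance of $y$. Hence $s_f'v=o_p(1)$, and so $v'Sv=o_p(1)$.

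### 2.5. Rates and a fixed number of factors

The next result gives a rate for rule (5). It also treats the choice $q=M$ made by Naik and Tsai (2000).

*Proposition 3.* Let assumption 1 and condition 1 hold, and let $y^2$ be uniformly integrable.

(a) Suppose that $y$ and the standardized linear combinations of $x$ have bounded fourth moments. For any non-random $\tau>0$ with $N(\tau)/n\to0$,

$$\|\hat\beta_{\hat q(\tau)}-k\beta\|_\Sigma^2=O_p\{\tau/\lambda+N(\tau)/n+\delta'\Sigma_\tau^{-1}\delta\}.$$

In proposition 1(a), one may use any $\rho_n\to0$ for which $\ell(y)+\{N(\lambda)/n\}^{1/2}=o(\rho_n)$.

(b) Suppose that $\|\Sigma\|=O(\lambda)$, $\|S-\Sigma\|=o_p(\lambda)$ and $\liminf|k|>0$. Let $\beta=\sum_{j=1}^Mb_j$, where $M$ is fixed and $\Sigma b_j=\lambda_jb_j$. Assume that $\|b_j\|/\|\beta\|$, $\lambda_j/\lambda$ and $|\lambda_j-\lambda_l|/\lambda$ for $j\ne l$ are bounded away from 0. If $\ell(y)\to0$, then $\hat\beta_M-k\beta$ is $o_p(1)$ in both the $S_\lambda$-norm and the $\Sigma_\lambda$-norm.

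*Proof.* (a) Lemma 3 gives $\|s-kS\beta\|_{S_\tau^{-1}}^2=O_p\{N(\tau)/n+\delta'\Sigma_\tau^{-1}\delta\}$. Apply lemma 1 with $b=k\beta$, noting that $\alpha\le a$ and $\nu^{1/4}a^{3/4}\le\nu+a$, and then apply lemma 3(a). The same estimate at $\tau=\lambda$ verifies requirement (9).

(b) Rescale $x$ so that $\lambda=1$. If $(S,s)$ is replaced by $(\Sigma,k\Sigma\beta)$, the matrix $\hat R$ becomes $R=k(b_1,\ldots,b_M)V$, where $V_{jl}=\lambda_j^{\,l}$. The Vandermonde determinant shows that $V$ and $V^{-1}$ are bounded. Hence $R'\Sigma R$ has a bounded inverse, the columns of $R$ span a space containing $\beta$, and formula (3) returns $k\beta$.

That formula consists of a bounded number of products and one inversion. It is therefore Lipschitz near $(\Sigma,k\Sigma\beta)$, with a constant and a radius that do not depend on $n$. By lemma 3,

$$\|s-k\Sigma\beta\|\le\|S+I\|^{1/2}\|s_w\|_{(S+I)^{-1}}+|k|\,\|S-\Sigma\|=o_p(1).$$

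Thus $\|\hat\beta_M-k\beta\|=o_p(1)$, which suffices because $\|S\|+\|\Sigma\|=O_p(1)$. ∎

For a fixed normal design, $\ell(y)=0$, and the other assumptions of part (b) follow from the condition of Helland and Almøy (1994). This recovers proposition 1 of Naik and Tsai (2000) for responses with finite variance. With $p$ fixed, they needed only integrability of $g(u)$ and $ug(u)$.

## 3. Examples

The simulations of Naik and Tsai (2000) used two collinear predictors, equicorrelated predictors and independent predictors, all normal. We examine non-normal versions of these designs analytically.

### 3.1. Two nearly collinear predictors

Let $f$ be standard normal, $h=(f^2-1)/2^{1/2}$ and

$$x=(f+\varsigma h,\ f-\varsigma h)',\qquad\beta=(1/2,\ 1/2)', \tag{12}$$

where $\varsigma=\varsigma_n>0$ tends to 0 at any rate. Then $u=f$ and $\lambda=2$, and the eigenvalues of $\Sigma$ are $2$ and $2\varsigma^2$. The second principal component is a non-linear function of the index, which is an extreme case of the confounding studied by Li (1997). Nevertheless, every response has $\delta=\varsigma\operatorname{cov}(h,y)(1,-1)'$, so $\ell(y)\le\varsigma\operatorname{sd}(y)$. Assumption 1 and conditions 1–3 all hold.

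Take $y=\exp(f)+\epsilon$ with independent standard normal errors. Both $k$ and $k^*=\operatorname{cov}(h,y)$ are non-zero. By proposition 3(b), one-factor PLS is consistent. In contrast, regression on $(f,h)$ shows that the OLS estimator is

$$\{k+o_p(1)\}\beta+\varsigma^{-1}\{k^*+o_p(1)\}(1/2,\ -1/2)',$$

which is asymptotically orthogonal to $\beta$.

SIR with two slices divided at $y_0$ is proportional to OLS applied to $1(y>y_0)$. It is therefore also asymptotically orthogonal to $\beta$ whenever $\operatorname{cov}\{h,1(y>y_0)\}\ne0$. Such values $y_0$ exist because $k^*\ne0$.

The way in which $q$ is selected matters here. The residual mean squares for $q=0,1,2$ converge to $\operatorname{var}(y)$, $\operatorname{var}(y)-k^2$ and $\operatorname{var}(y)-k^2-k^{*2}$. Thus AIC and its corrected version select $q=2$, which is OLS, with probability tending to 1. The second factor improves linear prediction but destroys the estimate of $\beta$.

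A variant shows that no rule based on the data alone can be consistent whenever conditions 1–3 hold. In design (12), take $h=f\operatorname{sgn}(|f|-c_0)$, with $c_0$ chosen so that $E(fh)=0$, and let $y=f+h+\epsilon$. As before, the conditions hold for $\beta=(1/2,1/2)'$, and $y$ is admissible. The same data also follow a linear model, with index $(f+h)/2^{1/2}$ and coefficient vector

$$\beta^*=2^{-1/2}\{\beta+\varsigma^{-1}(1/2,\ -1/2)'\}.$$

The pair $(f,h)$ is exchangeable, so $E(f-h\mid f+h)=0$ and the linearity condition holds for $\beta^*$. Both eigenvalues of $\Sigma$ are at least $1/(2\|\beta^*\|^2)$, so conditions 1–3 hold for $\beta^*$ too. Since $\beta$ and $\beta^*$ are asymptotically orthogonal, no estimator is consistent for both. Outside information, such as that supplied by $\tau$ in rule (5), is needed to choose between them.

### 3.2. Predictors with strong common factors

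Condition 3 is unaffected by contamination whose variance is small in every direction, however it depends on the rest of the predictor vector.

*Proposition 4.*

(a) Let $x=x^\circ+x^\dagger$, where $E(x^\circ\mid\beta'x^\circ)$ is affine in $\beta'x^\circ$ and $\|\operatorname{cov}(x^\dagger)\|=o(\lambda)$. Then condition 3 holds.

(b) Let $p\ge2$. Condition 3 holds for every sequence of distributions with covariance $\Sigma$ that satisfies assumption 1 if and only if the second largest eigenvalue of $\Sigma$ is $o(\lambda)$.

*Proof.* (a) Centre both terms. Put $u^\circ=\beta'x^\circ$ and $\eta^2=\|\operatorname{cov}(x^\dagger)\|/\lambda$, so that $E(u-u^\circ)^2\le\eta^2\to0$. For any fixed Lipschitz function $\phi$,

$$\|\operatorname{cov}\{x,\phi(u)\}-\operatorname{cov}\{x^\circ,\phi(u^\circ)\}\|_{\Sigma_\lambda^{-1}}\le\operatorname{sd}\{\phi(u)-\phi(u^\circ)\}+\eta\operatorname{sd}\{\phi(u^\circ)\}\to0 .$$

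By linearity, $\operatorname{cov}\{x^\circ,\phi(u^\circ)\}=c\operatorname{cov}(x^\circ,u^\circ)$, where $|c|$ is at most the Lipschitz constant of $\phi$. Applying the display to $\phi$ and to the identity shows that $\operatorname{cov}\{x,\phi(u)\}-c\Sigma\beta$ tends to 0 in the same norm. Inequality (2) then gives condition 3.

(b) For sufficiency, apply part (a) with $x^\circ$ equal to the projection of $x$ on the first principal axis.

For necessity, suppose that the second eigenvalue is at least $c\lambda$ along a subsequence, where $c>0$. Put $\theta=\Sigma^{1/2}\beta$, and choose a unit vector $v$ orthogonal to $\theta$ in the span of the first two eigenvectors. Let

$$x=\Sigma^{1/2}\{\theta u+v(u^2-1)/2^{1/2}+z\},$$

where $u$ is standard normal and $z$ is an independent standard normal vector on the orthogonal complement of $\theta$ and $v$. This vector has covariance $\Sigma$, satisfies assumption 1 and has $\beta'x=u$. Since $E\{(u^2-1)\cos(u)\}=-\exp(-1/2)$,

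$$\ell\{\cos(u)\}^2=\tfrac12\exp(-1)\,v'\Sigma\Sigma_\lambda^{-1}v\ge\tfrac12\exp(-1)\,\frac{c}{1+c}$$

along the subsequence. ∎

For example, let the predictors have unit variances and a fixed common correlation $r\in(0,1)$, and let $p\to\infty$ at any rate. Suppose that the cosine of the angle between $\beta$ and $(1,\ldots,1)'$ is bounded away from 0. Then $\lambda$ is of order $p$, $N(\lambda)$ is bounded and the second eigenvalue is $1-r$.

By propositions 1(a) and 4(b), PLS estimates $ku$ consistently for every admissible response and *every* predictor distribution satisfying assumption 1. If the angle tends to 0, condition 2 holds and the coefficients are estimated consistently as well.

### 3.3. Predictors built from independent sources

Let $x=\mu+Az$, where $A$ is any matrix and the components of $z$ are independent, with mean 0, variance 1 and bounded fourth moments. Assumption 1 then holds. Put $\theta=A'\beta$, which is a unit vector. The following calculation is a standard approximate form of Stein's identity; compare Goldstein and Wei (2019). By independence and Taylor expansion,

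$$|E\{(z_j-\mathrm it\theta_j)\exp(\mathrm itu)\}|\le|E\{(z_j-\mathrm it\theta_j)\exp(\mathrm it\theta_jz_j)\}|\le t^2\theta_j^2(1+E|z_j|^3/2).$$

Now $A\theta=\Sigma\beta$ and $A'\Sigma_\lambda^{-1}A\le I$. Inequality (2), applied to the real and imaginary parts, shows that $\ell\{\cos(tu)\}$ and $\ell\{\sin(tu)\}$ are $O(t^2\max_j|\theta_j|)$.

Thus condition 3 holds whenever $\max_j|\theta_j|\to0$. For such designs, whose sources may be discrete or skewed, link-free consistency in the sense of proposition 2 is equivalent to conditions 1 and 2.

## 4. Conclusions

Under uniform square integrability, conditions 1–3 determine exactly when PLS recovers the coefficients and the fitted index for all admissible responses that are correlated with the index. For a fixed non-singular design they reduce to the linearity condition. When collinearity increases with the sample size, PLS can tolerate non-linearity in directions of small variance, even where it makes OLS and SIR inconsistent.

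This advantage depends on retaining few enough factors, and criteria aimed at linear prediction can lose it. Rule (5) preserves it but needs information about the scale $\lambda$ and the size of $\ell(y)$. Section 3.1 shows that the data alone cannot always supply what is needed. It remains open which additional assumptions allow a fully automatic choice.
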